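# The Price of Prudence in Probabilistic and Team Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is prudent if it learns every language that it conjectures. Prudence is known to cost nothing in explanatory, vacillatory and behaviourally correct learning from text. This work considers explanatory learners which have to succeed only with probability $p$; such a learner is prudent if it also learns each of its conjectures with probability $p$. It is shown that prudence is then restrictive if and only if $p\le 5/8$. For every integer $n\ge5$, the best probability that prudent learners can guarantee on all classes learnable with probability $4/n$ is exactly $2/(n-3)$. Thus, as $p$ tends to $0$, prudence halves the success probability in the worst case. A complete classification is also given for teams of $n$ explanatory learners of which $m$ have to succeed. Here prudence is restrictive if and only if $m\ge2$, $m/n\le5/8$, and it is not the case that $m$ is odd and $n=2m$.

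## 1 Introduction

In Gold's model of language learning [4], a learner reads the elements of a language and has to converge to a grammar for it. The grammars which the learner is prepared to conjecture express its inductive bias. A basic question is whether this bias can be made to agree with what the learner is able to learn. Osherson, Stob and Weinstein [10] called a learner with this property *prudent*. In the terminology of Lange and Zeugmann [9], a class has a prudent learner iff it is contained in a uniformly recursively enumerable class which is class-preservingly learnable.

For the three standard criteria of exact learning, prudence can always be achieved. Fulk [3] proved this for explanatory learning, Jain and Sharma [5] for vacillatory learning, and Jain, Stephan and Ye [8] for behaviourally correct learning. The last paper also showed that an explanatorily learnable uniformly r.e. class can be learned in every class-preserving hypothesis space. These results suggest that conjectures outside the learned class are never needed.

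The present work shows that they are needed when explanatory learning is carried out by probabilistic machines [12] or by teams [11, 13]. Prudence keeps its usual meaning: every conjectured language has to be learned according to the criterion under consideration. There are three main results.

- Prudence restricts learning with probability $p$ iff $p\le5/8$ (Theorem 17).
- For $n\ge5$, every class learnable with probability $4/n$ is prudently learnable with probability $2/(n-3)$, and this value is optimal (Theorem 15). For example, probability $1/2$ drops to $2/5$.
- Prudence restricts $[m,n]$-teams iff $m\ge2$, $m/n\le5/8$, and it is not the case that $m$ is odd and $n=2m$ (Theorem 18).

The main idea of the lower bounds is that a prudent learner can be made to spend resources on a language which the original learner does not learn. By threatening to learn a language, one forces the prudent learner either to abandon its earlier conjectures or to turn one of them into a grammar for that language. In the second case it has to learn the language even if the threat is withdrawn.

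The closest earlier work on teams is by Jain and Sharma [6, 7]. They showed that teams with success ratio above $2/3$ can be replaced by single learners, that teams with ratio above $5/8$ can be replaced by $[2,3]$-teams, and that $[m,2m]$-teams with odd $m$ can be replaced by $[1,2]$-teams. Section 2 proves probabilistic and prudent versions of such simulations. The method of locking some members of a team and then splitting the target language also comes from their work. In the lower bounds below, however, the opponent may have the same resources as the learner being constructed, so the diagonalization has to exploit its prudence.

The formal definitions follow.

**Remark 1.** Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. subsets of $\mathbb N$, and let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps. The letters $\sigma,\tau,\eta$ denote finite sequences of numbers and pause symbols $\#$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $Y$ if $\mathrm{content}(\sigma)\subseteq Y$. A *text* for $Y$ is an infinite sequence with content $Y$. Let $\mathcal I(B,X)=\{Y:B\subseteq Y\subseteq X\}$.

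A sequence $\sigma$ over $Y$ is *stabilizing* for a function $\Lambda$ on $Y$ if $\Lambda(\sigma\tau)=\Lambda(\sigma)$ for all $\tau$ over $Y$. If $\Lambda$ converges on every text for $Y$, then every sequence over $Y$ extends to a stabilizing one [1, 3].

**Definition 2.** A *learner* is a recursive function from finite sequences to $\mathbb N\cup\{?\}$. It *learns* $L$ if it converges to an index of $L$ on every text for $L$.

A *probabilistic learner* $N$ has access to a sequence $\omega$ of fair coin tosses. Its output $N^\omega(\sigma)$ is a recursive function of $\sigma$ and the first $|\sigma|$ tosses. It learns $L$ *with probability $p$* if, on every text for $L$, it converges to an index of $L$ with probability at least $p$. It is *prudent with probability $p$* if it learns $W_e$ with probability $p$ whenever $e=N^\omega(\sigma)$ for some $\omega$ and $\sigma$.

An *$[m,n]$-team*, where $1\le m\le n$, is a list of $n$ learners. It learns $L$ if at least $m$ members learn $L$. It is *prudent* if it learns every language conjectured by any member.

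Prudence *restricts* a criterion if some class is learnable under this criterion, but not prudently.

**Remark 3.** A machine which is partial or uses more coins can be brought into the above form by delaying its outputs. This loses no success and adds no conjecture. So it suffices to diagonalize against an effective list of total learners.

Choosing a member at random turns an $[m,n]$-team into a learner with probability $m/n$, and this preserves prudence. When the members of a team are to be counted, the coin space is replaced by the uniform distribution on $\{1,\ldots,n\}$. In this space every event is regarded as determined from the start.

Fulk's theorem [3] is used in the following form: every class learned by a single learner is learned by a single prudent learner.

Probabilistic learners require an approximate version of stabilizing sequences. Let $\mathrm{Keep}(\sigma,\tau)$ be the event that $N$ outputs one and the same index on all sequences from $\sigma$ up to $\sigma\tau$. A *$\delta$-lock on $Y$* is a pair $(\sigma,G)$ such that

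- $\sigma$ is over $Y$;
- $G$ is an event determined by the first $|\sigma|$ tosses, and $N^\omega(\sigma)\ne\,?$ for $\omega\in G$;
- $\Pr(G-\mathrm{Keep}(\sigma,\tau))\le\delta$ for all $\tau$ over $Y$.

**Lemma 4.** *Let $\sigma$ be over $Y$, let $E$ be an event determined by finitely many tosses, and let $\delta>0$. Suppose that, on every text for $Y$ extending $\sigma$, the probability that $E$ holds and $N$ converges to an index exceeds $\lambda$. Then there is a $\delta$-lock $(\sigma',G)$ on $Y$ such that $\sigma'$ extends $\sigma$, $G\subseteq E$ and $\Pr(G)>\lambda$. The sequence $\sigma'$ can be taken arbitrarily long.*

**Proof.** All sequences in this proof are over $Y$. Suppose that for every $\eta$ extending $\sigma$ there is a $\tau$ with $\Pr(E\cap\mathrm{Keep}(\eta,\tau))\le\lambda$. Starting from $\sigma$, alternately append such a $\tau$ and the next symbol of a fixed text for $Y$. On the resulting text, the event that $E$ holds and $N$ converges to an index is an increasing union of events of probability at most $\lambda$. This contradicts the assumption.

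So some $\eta$ extending $\sigma$ satisfies $\Pr(E\cap\mathrm{Keep}(\eta,\tau))>\lambda$ for all $\tau$. Choose $\tau_0$, as long as desired, such that this probability is within $\delta$ of its infimum. Then $\sigma'=\eta\tau_0$ and $G=E\cap\mathrm{Keep}(\eta,\tau_0)$ are as required. $\square$

## 2 Prudent Simulation

The upper bounds are obtained by dividing a class into parts, each of which is learned by a prudent learner or a prudent $[2,3]$-team.

**Definition 5.** A *panel* is a nonempty finite list of indices, with repetitions allowed. A class is learnable *with share above $r$* if some recursive function converges, on every text for every $L$ in the class, to a panel in which the fraction of indices of $L$ exceeds $r$.

**Proposition 6.** *Let $\mathcal L$ be learnable with probability $p$. Let $J\in\mathbb N$ and $0<r\le1/2$ satisfy $1/p<J/2+2-r$. Then $\mathcal L$ is the union of $J$ classes learnable with share above $1/2$ and one class learnable with share above $r$.*

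**Proof.** Let $N$ be the given learner. Choose a dyadic rational $u$ slightly below $p/2$ and a small rational $\delta>0$ such that
$$2u+(J+1)\delta<p\quad\text{and}\quad (J+2)u-(1-p)-(J+1)\delta>2ru.$$

For $L\in\mathcal L$, define $\delta$-locks $(\sigma_0,G_0),(\sigma_1,G_1),\ldots$ on $L$ for as long as possible, subject to the following conditions. Each $\sigma_j$ extends the previous sequence, the $G_j$ are disjoint, $\Pr(G_0)=2u$, and $\Pr(G_j)=u$ for $j>0$. At each step take the first suitable lock in a fixed effective list of pairs. Each lock which exists can be found in the limit from any text for $L$, because every unsuitable pair is eventually rejected for good.

Say that $\omega\in G_i$ *votes* for $N^\omega(\sigma_i)$. Let $R_j$ be the probability of those $\omega\in G_0\cup\dots\cup G_j$ which vote for an index of $L$.

The first lock exists by Lemma 4, since $2u<p$; one takes $\sigma_0$ long and passes to a subevent of probability exactly $2u$. Suppose that lock $j$ exists, $j<J$ and $R_j\le u$. On every text for $L$ extending $\sigma_j$, the probability of success outside $G_0\cup\dots\cup G_j$ is at least $p-u-(j+1)\delta>u$. Hence lock $j+1$ exists, and $R_{j+1}\le2u$.

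Put $L$ into the class $\mathcal L_j$, where $j$ is the least number below $J$ with $R_j>u$, or $j=J$ if there is none. In both cases $R_j\le2u$. If $j=J$, the wrong votes have probability at most $1-p+(J+1)\delta$, and therefore $R_J>2ru$.

A panel for $L\in\mathcal L_j$ is found as follows. First find the locks $0,\ldots,j$ and list their votes, one for each relevant coin string of length $|\sigma_j|$. If $D$ is the content of the input at time $t$, rank a vote $e$ by the least element of the symmetric difference of $W_{e,t}$ and $D$, with rank $\infty$ if there is none. Discard the lowest ranked votes, of total probability $ju$, breaking ties by position.

The ranks of wrong votes converge to finite values, while those of correct votes tend to infinity. The wrong votes have probability at least $(j+2)u-2u=ju$. So the selection converges and discards only wrong votes. The remaining panel has share $R_j/(2u)$, as required. $\square$

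**Lemma 7.** *From a panel $(e_1,\ldots,e_k)$ one can compute indices of two r.e. sets such that every language with more than $2k/5$ entries in the panel is one of these sets.*

**Proof.** Call a set of positions *heavy* if it has more than $2k/5$ elements and *wide* if it has more than $3k/5$ elements. The construction maintains growing finite sets $F_1,F_2$ and heavy sets $A_1,A_2$, called their supports, such that

1. $F_i\subseteq W_{e_a}$ for all $a\in A_i$;
2. the supports are disjoint or one of them is wide.

Initially both $F_i$ are empty and both supports contain all positions. By the second condition, every heavy set meets a support.

Each heavy set $A$ is considered at infinitely many stages $t$. Suppose that $A$ has acted $\ell$ times before. Let $F$ be the union of all $W_{e_a,\ell}$ with $a\in A$ and all $F_i$ whose support meets $A$. If $F\subseteq W_{e_a,t}$ for all $a\in A$, then $A$ *acts* as follows.

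- If $A$ meets only the support $A_i$, replace $(F_i,A_i)$ by $(F,A)$.
- If $A$ meets both supports, choose $i$ such that $A\cup A_{3-i}$ is wide. Replace $(F_i,A_i)$ by $(F,A)$ and replace $A_{3-i}$ by $A\cup A_{3-i}$.

The choice in the second case is clearly possible if a support is wide. Otherwise the supports are disjoint, and
$$|A\cup A_1|+|A\cup A_2|\ge|A|+|A_1|+|A_2|>6k/5.$$
Both conditions are preserved. The two r.e. sets are the limits of $F_1$ and $F_2$.

Suppose that $S=\{a:W_{e_a}=L\}$ is heavy. If a set acts infinitely often, then all its positions carry indices of the same language. So it is contained in $S$ or disjoint from $S$.

Assume that no subset of $S$ acts infinitely often. Then eventually only sets disjoint from $S$ act. From then on, a support disjoint from $S$ stays so, and whenever $F_i$ changes, its new support is disjoint from $S$. Hence the set $F$ computed for $A=S$ is eventually a fixed finite subset of $L$. Thus $S$ acts again, a contradiction.

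So some $A\subseteq S$ acts infinitely often, and infinitely often it replaces the same $F_i$. These values of $F_i$ are subsets of $L$ which exhaust $L$. $\square$

In the next proof, a third learner chooses between the conjectures of two others. This device is familiar from the simulation of vacillatory learners by teams; see [2].

**Proposition 8.** *A class learnable with share above $1/2$ has a prudent learner. A class learnable with share above $2/5$ has a prudent $[2,3]$-team.*

**Proof.** In the first case, conjecture the set of numbers enumerated by a majority of the panel and apply Fulk's theorem.

In the second case, Lemma 7 gives a recursive $\Lambda$ which converges, on every text for every $L$ in the class, to a pair containing an index of $L$. Let $\eta_0,\eta_1,\ldots$ list all finite sequences. Let $\rho(Y)$ be the least $j$ such that $\eta_j$ is stabilizing for $\Lambda$ on $Y$, or $\infty$ if there is none.

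For finite $D$, let $\rho_t(D)$ be the least $j\le t$ such that $\eta_j$ is over $D$ and $\Lambda(\eta_j\tau)=\Lambda(\eta_j)$ for all $\tau$ over $D$ of length at most $t$. If there is no such $j$, let $\rho_t(D)=t+1$. Then $\rho_t(D)\le\rho(D)$, and $\rho_t(D_t)$ tends to $\rho(Y)$ whenever finite sets $D_t$ increase to $Y$.

For $i\in\{1,2\}$ and the $i$-th entry $e$ of $\Lambda(\eta_j)$, let
$$H_{j,i}=\bigcup\{W_{e,t}:\rho_t(W_{e,t})=j\}.$$
If $\rho(W_e)=j$, then $H_{j,i}=W_e$. Otherwise only finitely many $t$ contribute. Consequently every language of the class is some $H_{j,i}$. Furthermore, a nonempty $H_{j,i}$ satisfies $\rho(H_{j,i})\ge j$ and is finite if the inequality is strict.

On input of length $t$ and content $D$, let $j=\rho_t(D)$. The team follows the first case which applies.

1. If $D=\emptyset$, all members conjecture $\emptyset$.
2. If $D$ equals the stage $t$ approximation of some $H_{j',i}$ with $j'<j$, all members conjecture the lexicographically first such set.
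3. Member 1 conjectures $H_{j,1}$ and member 2 conjectures $H_{j,2}$. Member 3 conjectures that one of the two whose approximation agrees with $D$ on the longer initial segment of $\mathbb N$, preferring the first in a tie.

It suffices to show that the team learns every $Y=H_{j,i}$. This is clear for $Y=\emptyset$. If $Y$ is nonempty and equals some $H_{j',i'}$ with $j'<\rho(Y)$, then $Y$ is finite and all members converge correctly by Case 2.

Otherwise $\rho(Y)=j$ and eventually Case 3 always applies. If $H_{j,1}=H_{j,2}$, members 1 and 2 learn $Y$. If these sets differ, members $i$ and 3 learn $Y$. $\square$

**Theorem 9.** *Let $\mathcal L$ be learnable with probability $p$ and let $J\in\mathbb N$.*

(a) *If $1/p<J/2+3/2$, then $\mathcal L$ has a prudent $[1,J+1]$-team.*

(b) *If $1/p<J/2+8/5$, then $\mathcal L$ has a prudent $[2,2J+3]$-team.*

**Proof.** Apply Proposition 6 with $r=1/2$ or $r=2/5$, respectively, and then Proposition 8. For (a), take the $J+1$ prudent learners. For (b), take the prudent $[2,3]$-team and two copies of each of the $J$ prudent learners. $\square$

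## 3 Diagonalization Against Prudent Learners

Fix the number $m$ of members which have to succeed in the team being constructed. An *opponent* is a probabilistic learner $N$ together with a rational $q\in(0,1]$. For an opponent, "learns" and "prudent" refer to probability $q$. In *team mode*, the opponents are instead the $[m,n']$-teams of all sizes $n'$, with $q=m/n'$ and the probability space of Remark 3.

The *mass* of an event is $\mu(E)=\Pr(E)/q$. Thus the opponent has total mass $1/q$ and needs mass $1$ to learn a language. In team mode all masses are multiples of $1/m$.

**Definition 10.** An *arena* is a triple $(\sigma,B,X)$ with $\mathrm{content}(\sigma)\subseteq B\subseteq X$, where $B$ is finite and $X$ is an infinite recursive set. Let $\mathrm{Out}$ be the event that $N^\omega(\sigma)$ is not an index of a member of $\mathcal I(B,X)$. With $\tau$ ranging over the sequences over $X$, define
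$$\begin{aligned}
\mathrm{waste}&=\inf_\tau\mu(\mathrm{Keep}(\sigma,\tau)\cap\mathrm{Out}),\\
\mathrm{slack}&=1/q-1-\mathrm{waste},\\
\mathrm{freedom}&=1/q-\inf_\tau\mu(\mathrm{Keep}(\sigma,\tau)).
\end{aligned}$$

On every text extending $\sigma$ for a language in $\mathcal I(B,X)$, the opponent converges to a wrong index with mass at least the waste. The slack is the further mass which it can afford to lose.

**Definition 11.** A *plan of type $(c,f)$* is an algorithm which takes an opponent, an arena $(\sigma,B,X)$ and a rational $\varepsilon>0$. It returns $c$ r.e. sets belonging to $\mathcal I(B,X)$ and $f$ learners.

The plan *captures* $Y\in\mathcal I(B,X)$ if the number of its sets equal to $Y$ plus the number of its learners which learn $Y$ is at least $m$. It *wins* if it captures a language which the opponent does not learn.

For rationals $x,y$, the type $(c,f)$ *beats $(x,y)$* if some plan of this type wins whenever the opponent is prudent, the slack is at most $x-\varepsilon$ and the freedom is at most $y-\varepsilon$. It *beats $x$* if this holds without the condition on the freedom.

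The $c$ sets represent team members which have already settled on an index. The $f$ learners represent members which may still change their minds.

**Remark 12.** Suppose that $(0,n)$ beats $x\ge0$, and let $q_0=1/(1+x)$. Then some $[m,n]$-learnable class is not learned by any prudent opponent with $q>q_0$.

To see this, list all opponents with $q>q_0$. Run the plan against the $j$-th opponent with empty $\sigma$, $B=\{\langle j,0\rangle\}$, $X=\{\langle j,z\rangle:z\in\mathbb N\}$ and $\varepsilon=1/q_0-1/q$. The slack is at most $1/q-1=x-\varepsilon$, so the plan wins if this opponent is prudent. The $i$-th member of the team reads $j$ from the first datum and follows the $i$-th learner of the $j$-th run. The class learned by this team is as required.

For probabilistic learners the conclusion extends to all real $q>q_0$, since learning and prudence are preserved when $q$ is decreased to a rational.

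A *division of $c$* is a list of pairs $(c_i,\theta_i)$ of one of the following kinds:

- (D1) two pairs with $c_1+c_2\le c$, where $\theta_1,\theta_2\ge0$ are rationals with sum $1$;
- (D2) the single pair $(0,0)$;
- (D3) in team mode and for $c=m$ only: $b\ge2$ copies of $(h,h/m)$, where $h=\lfloor m/b\rfloor$.

The next lemma reduces most of the lower bounds to arithmetic. Part (d) is the place where prudence is used.

**Lemma 13.** (a) *If $c+f\ge m$, then $(c,f)$ beats $0$.*

(b) *Whatever $(c+1,f)$ beats is also beaten by $(c,f+1)$.*

*For the remaining parts, suppose that $c$ has a division such that each $(c_i,f)$ beats $(x-1+\theta_i,\,x)$.*

(c) *If $c=m$, then $(c,f)$ beats $x$.*

(d) *If $(c,f)$ beats $y-1$, then $(c,f)$ beats $(x,y)$.*

**Proof.** For (a), let all sets be $B$ and let all learners conjecture $B$. An opponent with negative slack does not learn $B$. For (b), replace one set by the learner which always outputs its index.

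For (c) and (d), let $w=1/q-1-x+\varepsilon$ and $\delta=\varepsilon/4$. The condition on the slack says that the waste is at least $w$.

*Phases.* The plan works in phases, each of which has a finite base $B'$. The base is an initial segment of $X$, longer than all earlier bases, which contains $B$ and everything enumerated into the $c$ sets so far. At the start of the phase, $B'$ is put into all $c$ sets. During the phase, the sets copy those of a subordinate construction. On input of length $t$, the $f$ learners simulate the plan for $t$ steps and answer like the learners of the phase then running.

If a phase never ends, the plan captures whatever its subordinate construction captures. If every phase ends, all $c$ sets equal $X$.

*Splitting phases.* List all pairs $(\sigma',G)$ where $\sigma'$ is over $X$ and extends $\sigma$, and $G$ is determined by the first $|\sigma'|$ tosses. There is one splitting phase for each pair, with a base $B'$ containing $\mathrm{content}(\sigma')$. The phase ends when it is discovered that $\mu(G)\le w+1-\delta$ or that the pair is not a $q\delta$-lock on $X$. This is an r.e. condition.

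Let $b$ be the number of pairs in the division. In case (D2), first repeat the pair $(0,0)$ until $b$ exceeds the number of different outputs of $N$ on $\sigma'$. Choose distinct $z_1,\ldots,z_b\in X-B'$ and let
$$B_i=B'\cup\{z_i\},\qquad X_i=X-\{z_j:j\ne i\}.$$
For all $i$ in parallel, run the given plan of type $(c_i,f)$ on $(\sigma',B_i,X_i)$ with parameter $\varepsilon/2$. The $i$-th run controls $c_i$ of the $c$ sets. All $f$ learners follow the $i$-th run if $z_i$ is the first of $z_1,\ldots,z_b$ to occur in the input.

*Claim 1. If a splitting phase never ends, the plan wins.*

Let $I\subseteq G$ be the event that the conjecture on $\sigma'$ belongs to $\mathcal I(B,X)$. Choose $I'\subseteq I$ of mass $\min(\mu(I),1)$. Let $d_i$ be the mass of the part of $I'$ where this conjecture belongs to $\mathcal I(B_i,X_i)$. These classes are disjoint, so $\sum_i d_i\le1$.

There is an $i$ with $d_i\le\theta_i$. For (D1) this follows from $\theta_1+\theta_2=1$. For (D2), one of the classes contains no conjecture made on $\sigma'$. For (D3), all $d_i$ are multiples of $1/m$. Fix such an $i$.

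The waste of $(\sigma',B_i,X_i)$ is at least $w+1-d_i-2\delta$. If $\mu(I)\le1$, this holds because the waste is at least $\mu(G)-d_i-\delta$. If $\mu(I)>1$, consider any $\tau$ over $X_i$. With mass at least $w$, the opponent keeps a conjecture outside $\mathcal I(B,X)$ from $\sigma$ up to $\sigma'\tau$. This event is disjoint from $I'$, and $I'$ contributes a further mass of at least $1-d_i-\delta$.

Hence the new arena has slack at most $x-1+\theta_i-\varepsilon/2$. Its freedom is at most $1/q-(\mu(G)-\delta)\le x-\varepsilon/2$. So the $i$-th run wins, which proves the claim.

*Claim 2. If every splitting phase is reached and ends, the opponent does not learn $X$.*

Otherwise, on every text for $X$ extending $\sigma$, it converges correctly with mass at least $1$ and to a wrong index with mass at least $w$. Lemma 4 gives a $q\delta$-lock of mass above $w+1-\delta$. The phase for this lock would never end. This proves the claim.

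For (c), the plan consists of the splitting phases alone. If one of them never ends, Claim 1 applies. Otherwise all $m$ sets equal $X$, and the plan wins by Claim 2.

*Test phases.* For (d), a test phase is inserted before each splitting phase. The $s$-th test phase, with base $B'$, runs the plan which beats $y-1$ on $(\sigma,B',X)$ with parameter $\varepsilon$. It ends when a $t\ge s$ and an index $e=N^\omega(\sigma)$ are found with
$$B'\subseteq W_{e,t}\subseteq X.$$

If this phase never ends, no conjecture made on $\sigma$ belongs to $\mathcal I(B',X)$. Then the slack of $(\sigma,B',X)$ equals the original freedom minus $1$, which is at most $y-1-\varepsilon$. So the plan wins.

It remains to exclude that every phase ends. Only finitely many indices are output on $\sigma$, so one index $e$ would end infinitely many test phases. Then $W_e=X$. By prudence the opponent learns $X$, contrary to Claim 2. $\square$

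One further construction is needed for ratios just below $5/8$. It uses the fact that a prudent learner must also learn the finite sets at which its conjectures stop growing.

**Proposition 14.** *If $1/2<m/n\le5/8$, then some $[m,n]$-learnable class is not prudently learnable with any probability $q>3/5$.*

**Proof.** Let $s=2m-n$. Then $s>0$ and $5s\le2m$, so $m-2s\ge\lceil s/2\rceil$. By the constructions of Lemma 13(b) and Remark 12, it suffices to give a plan of type $(m,m-s)$ which wins against every prudent opponent with $q>3/5$. Its $m-s$ learners always conjecture the content of the input. So a finite language is captured if $s$ of the sets equal it.

Let $\delta=(q-3/5)/2$. Use phases as in Lemma 13(c), where now the phase for $(\sigma',G)$ ends when this pair is found not to be a $\delta$-lock on $X$ with $\Pr(G)>q-\delta$. If every phase ends, then $X$ is captured, and by Lemma 4 the opponent does not learn $X$.

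So consider a phase with base $B'$ which never ends, and let $\lambda=\Pr(G)$. Give an index $e$ the weight $\Pr\{\omega\in G:N^\omega(\sigma')=e\}$; only the finitely many indices of positive weight are considered. If the opponent learns $Y\in\mathcal I(B',X)$, the indices of $Y$ have total weight at least
$$q-(1-\lambda)-\delta>\lambda/3.$$
In particular, the opponent learns at most two members of $\mathcal I(B',X)$.

Within the phase, choose distinct $a,b\in X-B'$ and proceed as follows.

1. Put $a$ into $s$ of the sets and $b$ into $s$ others. Wait for a $t$ such that $Q_z=\{e:W_{e,t}=B'\cup\{z\}\}$ has weight above $\lambda/3$ for both $z=a$ and $z=b$.
2. Put $b$ into $\lceil s/2\rceil$ sets of the first group and $a$ into $\lfloor s/2\rfloor$ sets of the second group. Wait until, for some $z\in\{a,b\}$, every index in $Q_z$ has enumerated a further element.
3. Put $z$ into the $m-2s$ unused sets.

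If Step 1 waits forever, then $B'\cup\{a\}$ and $B'\cup\{b\}$ are captured, and the opponent fails on one of them.

If Step 2 waits forever, both of these languages are conjectured by the opponent. By prudence it learns both. Hence it does not learn the captured language $B'\cup\{a,b\}$.

If Step 3 is reached, at least $s-\lceil s/2\rceil+m-2s\ge s$ sets equal $B'\cup\{z\}$. The indices of this language lie outside $Q_a\cup Q_b$ and so have weight below $\lambda/3$. Again the plan wins. $\square$

## 4 Prudence for Probabilistic Learning

Let $\pi(p)$ be the supremum of all $q$ such that every class learnable with probability $p$ is prudently learnable with probability $q$. This function is nondecreasing.

**Theorem 15.** *Let $n\ge5$ be an integer. Every class learnable with probability $4/n$ has a prudent $[2,n-3]$-team. Some $[4,n]$-learnable class is not prudently learnable with any probability above $2/(n-3)$. Consequently*
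$$\pi(4/n)=\frac{2}{n-3}\qquad\text{and}\qquad\lim_{p\to0}\frac{\pi(p)}{p}=\frac12 .$$

**Proof.** If $n=2J+6$, the prudent team is given by Theorem 9(b). If $n=2J+5$, use Theorem 9(a) and take every member twice.

For the lower bound let $m=4$. It is shown by induction on $n\ge4$ that $(4,n-4)$ beats $(n-5)/2$. By Lemma 13(b), the same then holds for every type $(c,n-c)$ with $c\le4$. The cases $n=4,5$ follow from Lemma 13(a).

Let $n\ge6$, $f=n-4$ and $x=(n-5)/2$. The first step is to show that
$$(1,f)\text{ beats }(x-1,\;x-\tfrac12)\quad\text{if }n\ge7.\tag{1}$$
For $n=7$ this follows from Lemma 13(a), since $x=1$. For $n\ge8$, the induction hypothesis says that $(0,f)$ beats $x-2$ and $(1,f)$ beats $x-3/2$. Lemma 13(d) with the division (D2) gives (1).

The second step is to show that
$$(2,f)\text{ beats }(x-\tfrac12,\;x).\tag{2}$$
For $n=6$ this follows from Lemma 13(a). For $n\ge7$, the induction hypothesis says that $(2,f)$ beats $x-1$. Together with (1), Lemma 13(d) with the division $(1,\frac12),(1,\frac12)$ gives (2).

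Now (2) and Lemma 13(c), with the division $(2,\frac12),(2,\frac12)$, show that $(4,f)$ beats $x$. This completes the induction. Remark 12 gives the required class, as $1/(1+x)=2/(n-3)$.

Finally, if $4/(n+1)<p\le4/n$ with $n\ge5$, then $2/(n-2)\le\pi(p)\le2/(n-3)$. This gives the limit. $\square$

**Lemma 16.** *Let $s\ge1$. If $3s\le m$, then $(m,m-s)$ beats $3/4$. If $4s\le m$, then it beats $1$. Both statements also hold in team mode.*

**Proof.** Let $f=m-s$. By Lemma 13(a), both $(s,f)$ and $(2s,f)$ beat $0$. By Lemma 13(d), with the division $(s,\frac12),(s,\frac12)$, the type $(2s,f)$ beats $(\frac12,1)$. Now apply Lemma 13(c). The division $(s,\frac14),(2s,\frac34)$ gives the first statement, and the division $(2s,\frac12),(2s,\frac12)$ gives the second. $\square$

**Theorem 17.** *For every real $p$ with $0<p\le1$, prudence restricts learning with probability $p$ iff $p\le5/8$.*

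**Proof.** Apply Theorem 9 with $J=0$. For $p>2/3$ it gives a single prudent learner. For $5/8<p\le2/3$ it gives a prudent $[2,3]$-team, and hence a prudent learner with probability $p$.

For $3/5<p\le5/8$, use Proposition 14 with $[m,n]=[5,8]$.

For $4/7<p\le3/5$, use Lemma 16 with $m=3$ and $s=1$. By Lemma 13(b) and Remark 12, some $[3,5]$-learnable class is not prudently learnable with any probability above $4/7$.

For $p\le4/7$, choose $n\ge7$ with $4/(n+1)<p\le4/n$. Then $2/(n-3)\le4/(n+1)<p$, so the class from Theorem 15 is as required. $\square$

## 5 Prudence for Team Learning

By Fulk's theorem, each member of a team can be made prudent separately. This does not make the team prudent, since a conjecture of one member need not be learned by $m$ members. The next result determines when the whole team can be made prudent. The answer depends on more than the success ratio.

**Theorem 18.** *Let $1\le m\le n$. Every $[m,n]$-learnable class has a prudent $[m,n]$-team iff at least one of the following conditions holds:*

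(a) $m=1$;

(b) $m/n>5/8$;

(c) *$m$ is odd and $n=2m$.*

**Proof.** First it is shown that each condition is sufficient. For (a), apply Fulk's theorem to each member.

For (b), if $m/n>2/3$, take $n$ copies of the prudent learner from Theorem 9(a). Otherwise $n\ge\lceil3m/2\rceil$, and Theorem 9(b) gives a prudent $[2,3]$-team. Take $\lceil m/2\rceil$, $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ copies of its members, and fill the remaining places with further copies. Any two of the three members together have at least $m$ copies.

For (c), the class is a union of two learnable classes, as shown by Jain and Sharma [6, 7]. Here is the argument in the terms of Proposition 6. Given a text for $L$, find in the limit the first sequence which is stabilizing for $m$ members, together with these members. The first class consists of those $L$ for which a majority of these $m$ votes is correct.

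For every other $L$, at least $(m+1)/2$ of the remaining members learn $L$. So one can find in the limit an extension which is stabilizing for $(m+1)/2$ further members. Among all the votes collected, at most $m$ are wrong and at most $m$ are correct. Discarding the $(m+1)/2$ votes with the earliest errors therefore leaves $m$ votes with a correct majority. By Proposition 8, each of the two classes has a prudent learner. Take $m$ copies of each.

Now suppose that none of the conditions holds. If $m/n>3/5$, Proposition 14 shows that prudence is restrictive. Otherwise $n-m\ge2m/3$. Work in team mode, and call $k$ *good* if $(m,k)$ beats some $x>k/m$. By Lemma 13(b) and Remark 12, it suffices to show that $n-m$ is good. This follows from three observations.

(i) *Every $k$ with $2m/3\le k<m$ is good.* Apply Lemma 16 with $s=m-k$. Use its first statement if $k/m<3/4$ and its second statement otherwise.

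(ii) *If $k$ is good and $b\ge2$, then $k+m-\lfloor m/b\rfloor$ is good.* Let $h=\lfloor m/b\rfloor$ and $f=k+m-h$. By Lemma 13(b), the type $(h,f)$ beats some $x>k/m$. By Lemma 13(c), with the division (D3), the type $(m,f)$ beats $x+1-h/m$, which exceeds $f/m$.

(iii) *Every $k=m+j$ with $0\le j<m/2$ is good, provided that $m$ is even or $j>0$.* Let $h=\lfloor m/2\rfloor$. Since $2h+j\ge m$, the type $(h,h+j)$ beats $0$. By Lemma 13(c), with the division $(h,\frac12),(h,\frac12)$, the type $(m,h+j)$ beats $1/2$. By Lemma 13(b), so does $(h,k)$. Furthermore, $(0,k)$ beats $0$. Hence Lemma 13(d), with the division (D2), shows that $(h,k)$ beats $(1,\frac32)$. Applying Lemma 13(c) with $(h,\frac12),(h,\frac12)$ once more shows that $(m,k)$ beats $3/2$, which exceeds $k/m$.

Let $g=\lceil m/2\rceil$. By (iii), the numbers $m,m+1,\ldots,m+g-1$ are good, apart from $m$ itself when $m$ is odd. By (ii) with $b=2$, adding $g$ preserves goodness.

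It remains to show that $m+g$ is good for odd $m\ge3$. For $m=3$, the number $2$ is good by (i), so $5$ is good by (ii) with $b=4$. For odd $m\ge5$, the number $g+\lfloor m/3\rfloor$ is at least $2m/3$ and less than $m$. It is good by (i), so $m+g$ is good by (ii) with $b=3$.

Thus every $k\ge2m/3$ is good, except for $k=m$ with $m$ odd. This exception is condition (c). $\square$

**Remark 19.** Theorems 9 and 15 determine $\pi(p)$ on whole intervals. One has $\pi(p)=1$ for $p>2/3$ and, for every $J\in\mathbb N$,
$$\pi(p)=\begin{cases}2/(2J+3)&\text{if }J/2+3/2\le1/p<J/2+8/5;\\ 1/(J+2)&\text{if }J/2+7/4\le1/p<J/2+2.\end{cases}$$
The exact value for $J/2+8/5\le1/p<J/2+7/4$ is left open, as are the corresponding questions for teams of vacillatory or behaviourally correct learners.
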